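\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hb}{H_{[\,]}}
\newcommand{\TV}{\operatorname{TV}}

\title[The size of the classes of $k$-increasing quasi-copulas]{The size of the classes of $k$-increasing quasi-copulas:\\ sharp entropy and estimation rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $k$-increasing quasi-copulas form a chain of classes that descends from all $d$-variate quasi-copulas ($k=1$), through the supermodular ones ($k=2$), to copulas ($k=d$). Omladi\v c, Vuk and Zalar recently positioned these classes by the extreme volume of a single box. We determine how large the classes are. For all $2\le k<d$ and $1\le p\le\infty$, their metric and bracketing entropies in $L^p$ have exact order $\eps^{-\alpha}$, where
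$\alpha=\max\{d/k,\ (d-1)/(k-1+1/p)\}$. The constants depend on $d,k,p$, and there is no logarithmic factor, even at the critical $p$. In particular, the exponent in the uniform norm is $(d-1)/(k-1)$. For $p<\infty$ the result also holds for all $[0,1]$-valued functions with nonnegative mixed differences up to order $k$, and the worst exponent over all probability measures is again $(d-1)/(k-1)$. We deduce the exact minimax rates of Gaussian regression over both classes, for the lattice design and for the worst design. On the lattice, least squares over the larger class is rate optimal for $d<2k$, optimal up to logarithms for $d=2k$, and suboptimal by a power of the sample size for $d>2k$.
\end{abstract}

\maketitle

\section{Introduction}

By Sklar's theorem \cite{Skl}, a multivariate distribution splits into its margins and a copula. Pointwise bounds on sets of copulas lead to the wider class of quasi-copulas, which may give negative volume to a box. Arias-Garc\'{\i}a, Mesiar and De Baets \cite{AGMB} connected the two classes by a chain
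\[
\cQ_{d,1}\supset\cQ_{d,2}\supset\dots\supset\cQ_{d,d},
\]
where $\cQ_{d,k}$ consists of the $d$-variate quasi-copulas whose $k$-dimensional sections give nonnegative volume to boxes. The second member is the class of supermodular quasi-copulas.

Someone who has to choose among these models needs to know where each one stands between the two ends. Anzilli and Durante \cite{AD} studied average volumes of rectangles in the bivariate case. Omladi\v c, Vuk and Zalar \cite{OVZ} treated all $d$ and $k$, and computed the most negative and the most positive volume of a box. Their numbers measure how badly one member of $\cQ_{d,k}$ can fail to be a distribution function. They do not measure how much is gained by assuming $k$-increasingness: how much information specifies a member of the class, or how much data is needed to fit one. Both are governed by the metric entropy, which we determine here for every intermediate class.

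The two ends of the chain have been studied before. Quasi-copulas are Lipschitz, so their entropy is $O(\eps^{-d})$ \cite{KT}. For bounded monotone functions, Gao and Wellner \cite{GW} found the $L^p$ exponent $\max\{d,(d-1)p\}$, with a logarithmic gap in the bracketing bound at the critical $p$. Han, Wang, Chatterjee and Samworth \cite{HWCS} showed that isotonic least squares attains the minimax rate $n^{-1/d}$, $d\ge2$, up to logarithms. At the other end, distribution functions have entropy $\eps^{-1}$ up to logarithms \cite{BGL,Gao}, and Fang, Guntuboyina and Sen \cite{FGS} obtained the corresponding regression rate $n^{-2/3}$, again up to logarithms. Supermodular regression in two variables, treated by H\"utter, Mao, Rigollet and Robeva \cite{HMRR}, belongs to this end. We know of no published sharp result for $2\le k<d$. The estimates for convex and $m$-monotone functions \cite{Bro,Doss} do not apply, because they constrain repeated derivatives in one direction. Here no variable is ever differenced twice.

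In the uniform norm the exponents along the chain turn out to be
\[
d,\quad d-1,\quad \frac{d-1}{2},\quad\frac{d-1}{3},\quad\dots,\quad\frac{d-1}{d-2},\quad 1 .
\]
So supermodularity lowers the exponent only by one, whereas convexity halves it \cite{Bro}. The large reduction comes with the $3$-increasing property. In $L^2$ there is a transition at $d=2k$, beyond which least squares over bounded $k$-increasing functions is no longer optimal. This has no counterpart at either end of the chain.

The proofs rest on a multiscale version of the question of \cite{OVZ}. Instead of bounding the volume of one box, we count the cubes, of all sizes at once, that can contain a box of large volume. This count is in the spirit of the weak-$\ell^1$ theorem for functions of bounded variation \cite{CDPX}. We combine it with adaptive dyadic partitions, as in \cite{BS,GW}, and with tree coding, as in \cite{CDDD}. Our two extremal families extend those used for $k=1$ in \cite{GW}. The lower bound for least squares follows the strategy of Kur, Gao, Guntuboyina and Sen \cite{KGGS} for convex regression, with a different construction.

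Section~\ref{sec:main} states the results: Theorems~\ref{thm:entropy} and~\ref{thm:free} on entropy, and Theorems~\ref{thm:minimax} and~\ref{thm:lse} on estimation. Section~\ref{sec:towards} proves the counting estimate (Proposition~\ref{prop:weak}), two endpoint upper bounds (Propositions~\ref{prop:critical} and~\ref{prop:uniform}) and the existence of the extremal families (Proposition~\ref{prop:families}). The theorems are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:concluding} lists some open questions.

\section{Statements of the main theorems}\label{sec:main}

In this section we fix the notation and state the four theorems. Table~\ref{tab} illustrates the first of them.

Write $[d]=\{1,\dots,d\}$ and $\one=(1,\dots,1)$. For $f:[0,1]^d\to\RR$, a box $\cB=\prod_i[a_i,b_i]$, a set $A\subseteq[d]$ and a point $v$, put
\[
\Delta_Af(\cB;v):=\sum_{S\subseteq A}(-1)^{|S|}f(a_S,b_{A\setminus S},v_{[d]\setminus A}).
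\]
This depends only on the sides of $\cB$ indexed by $A$ and on the coordinates of $v$ outside $A$. We call it a \emph{difference of order} $|A|$. The \emph{volume} of $\cB$ is $V_f(\cB):=\Delta_{[d]}f(\cB;v)$. We say that $f$
\begin{itemize}
\item is \emph{$j$-increasing} if all its differences of order $j$ are nonnegative;
\item is \emph{grounded} if $f(u)=0$ whenever some $u_i=0$;
\item satisfies the \emph{boundary condition} if it is grounded and $f(1,\dots,1,u_i,1,\dots,1)=u_i$ for all $i$;
\item is a \emph{quasi-copula} if it satisfies the boundary condition, is $1$-increasing, and $|f(u)-f(v)|\le\sum_i|u_i-v_i|$ for all $u,v$.
\end{itemize}
Let $\cQ_{d,k}$ be the set of $k$-increasing quasi-copulas, and let
\[
\cF_{d,k}:=\{f:[0,1]^d\to[0,1]\ :\ f\text{ is $j$-increasing for }j=1,\dots,k\}.
\]
A grounded $k$-increasing function is $j$-increasing for $j\le k$, so $\cQ_{d,k}\subset\cF_{d,k}$. The class $\cF_{d,2}$ contains all supermodular aggregation functions.

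The \emph{metric entropy} $H(\eps,\cG,L^p)$ of a class $\cG$ is the logarithm of the least number of $L^p$ balls of radius $\eps$ that cover it. A \emph{bracket} is a set $\{f:g_1\le f\le g_2\}$. Its \emph{width} is the function $g_2-g_1$, and its \emph{size} is $\|g_2-g_1\|_p$. The \emph{bracketing entropy} $\Hb(\eps,\cG,L^p)$ is the logarithm of the least number of brackets of size at most $\eps$ that cover $\cG$. Clearly $H\le\Hb$. The measure is Lebesgue measure unless another is shown. Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $d$, $k$ and $p$.

\begin{theorem}\label{thm:entropy}
Let $2\le k<d$ and $1\le p\le\infty$, and put
\[
\alpha(p):=\max\Big\{\frac dk,\ \frac{d-1}{k-1+1/p}\Big\}.
\]
Then, for all sufficiently small $\eps>0$,
\[
H(\eps,\cQ_{d,k},L^p)\asymp\Hb(\eps,\cQ_{d,k},L^p)\asymp\eps^{-\alpha(p)} .
\]
If $p<\infty$, the same holds for $\cF_{d,k}$.
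\end{theorem}

The two terms in $\alpha(p)$ are equal at the critical value $p_*:=d/(d-k)$. The class $\cF_{d,k}$ has infinite entropy in $L^\infty$, since it contains the indicators of all sets $\{u_1\ge t\}$.

\begin{table}[h]
\caption{The exponents $\alpha(2)$ and $\alpha(\infty)$ for small $d$ and $k$.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$k\backslash d$&3&4&5&6&7&8\\\hline
2&$\frac32,\ 2$&$2,\ 3$&$\frac83,\ 4$&$\frac{10}3,\ 5$&$4,\ 6$&$\frac{14}3,\ 7$\\\hline
3&&$\frac43,\ \frac32$&$\frac53,\ 2$&$2,\ \frac52$&$\frac{12}5,\ 3$&$\frac{14}5,\ \frac72$\\\hline
4&&&$\frac54,\ \frac43$&$\frac32,\ \frac53$&$\frac74,\ 2$&$2,\ \frac73$\\\hline
5&&&&$\frac65,\ \frac54$&$\frac75,\ \frac32$&$\frac85,\ \frac74$\\\hline
\end{tabular}
\end{table}

The next result makes no assumption on the underlying measure.

\begin{theorem}\label{thm:free}
Let $2\le k<d$ and $1\le p<\infty$. For all sufficiently small $\eps>0$,
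\[
\sup_PH(\eps,\cQ_{d,k},L^p(P))\asymp\sup_P\Hb(\eps,\cF_{d,k},L^p(P))\asymp\eps^{-(d-1)/(k-1)},
\]
where $P$ ranges over all Borel probability measures on $[0,1]^d$.
\end{theorem}

Nothing like this holds for $\cF_{d,1}$ with $d\ge2$, because a monotone function can be arbitrary on the hyperplane $\sum_iu_i=1$.

We turn to estimation. Given design points $x_1,\dots,x_n\in[0,1]^d$, we observe $Y_j=f(x_j)+\xi_j$, where the $\xi_j$ are independent standard normal variables. Put $\langle f,g\rangle_n=n^{-1}\sum_jf(x_j)g(x_j)$ and $\|f\|_n^2=\langle f,f\rangle_n$. The \emph{minimax risk} is
\[
R_n(\cG):=\inf_{\hat f}\sup_{f\in\cG}\EE\|\hat f-f\|_n^2 .
\]
The \emph{lattice design} is $\Gamma=\{0,\frac1N,\dots,\frac{N-1}N\}^d$, where $N=2^J$ and $n=N^d$.

\begin{theorem}\label{thm:minimax}
Let $2\le k<d$, let $\cG$ be $\cQ_{d,k}$ or $\cF_{d,k}$, and let $n$ be large. For the lattice design,
\[
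R_n(\cG)\asymp\begin{cases}n^{-2k/(2k+d)},&d\le2k,\\ n^{-(2k-1)/(2k+d-2)},&d>2k.\end{cases}
\]
The supremum of $R_n(\cG)$ over all designs of $n$ points has order $n^{-(2k-2)/(2k+d-3)}$.
\end{theorem}

For supermodular quasi-copulas the lattice rate is thus $n^{-4/7}$ if $d=3$, and $n^{-3/(d+2)}$ if $d\ge4$.

\begin{theorem}\label{thm:lse}
Let $2\le k<d$ and use the lattice design with $n$ large. Let $\hat f$ minimize $\sum_j(Y_j-f(x_j))^2$ over $\cF_{d,k}$, and put $R_n^{\rm LS}:=\sup_{f\in\cF_{d,k}}\EE\|\hat f-f\|_n^2$. If $d<2k$, then $R_n^{\rm LS}\asymp R_n(\cF_{d,k})$. If $d\ge2k$, then for a constant $C$,
\[
n^{-k/d}(\log n)^{-C}\le R_n^{\rm LS}\le n^{-k/d}(\log n)^{C}.
\]
\end{theorem}

For $d>2k$ the exponents in Theorems~\ref{thm:minimax} and~\ref{thm:lse} differ by
\[
\frac{2k-1}{2k+d-2}-\frac kd=\frac{(k-1)(d-2k)}{d(2k+d-2)}>0 .
\]
This expression vanishes at $k=1$, in agreement with \cite{HWCS}.

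\section{Towards the proof of Theorems \ref{thm:entropy}--\ref{thm:lse}}\label{sec:towards}

In this section we first attach to each box a number that controls all volumes inside it, and count the cubes where this number is large. We then bound the entropy for $p=p_*$ and for $p=\infty$. The other values of $p$ will follow by interpolation. Finally we construct the families that give the lower bounds.

Throughout, $k\ge2$ and $r:=d-k$. The following facts about $f\in\cF_{d,k}$ are immediate from the definition.
\begin{enumerate}
\item[(F1)] If $|A|<k$, then $\Delta_Af(\cB;v)$ is nondecreasing in $v$.
\item[(F2)] If $|A|\le k$, then $\Delta_Af(\cB;v)$ is additive in the sides of $\cB$ and lies in $[0,f(\one)]$.
\item[(F3)] If $A\subseteq S$, then $\Delta_Sf(\cB;v)$ is a signed sum of $2^{|S\setminus A|}$ differences $\Delta_Af(\cB;v')$.
\end{enumerate}
By (F1), an increment of $f$ in one variable is largest when the other variables equal $1$. Hence $\cQ_{d,k}$ consists exactly of the members of $\cF_{d,k}$ that satisfy the boundary condition.

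Let $|A|=k$. If the sides of $\cR$ outside $A$ are fixed and those in $A$ run through the cells of a grid, then (F2) and (F3) give
\begin{equation}\label{eq:column}
\sum_\cR|V_f(\cR)|\le2^rf(\one).
\end{equation}

For a box $\cB$ with lower corner $a$ and upper corner $b$, define
\[
\omega_A(\cB):=\Delta_Af(\cB;b)-\Delta_Af(\cB;a)\quad(|A|=k-1),\qquad\omega(\cB):=\sum_{|A|=k-1}\omega_A(\cB).
\]

\begin{lemma}\label{lem:local}
Let $f\in\cF_{d,k}$ and let $\cB$ be a box.
\begin{enumerate}
\item If $\cR\subseteq\cB$ is a box, then $\omega(\cR)\le\omega(\cB)$ and $|V_f(\cR)|\le2^r\omega(\cB)$.
\item There is a function $f_\cB:\cB\to[0,3^d\omega(\cB)]$, $j$-increasing for all $j\le k$, such that $f-f_\cB$ is a sum of functions of fewer than $k$ variables each.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $|A|=k-1$, and let $v\le v'$ be points of $\cB$. Then
\begin{equation}\label{eq:local}
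0\le\Delta_Af(\cR;v')-\Delta_Af(\cR;v)\le\Delta_Af(\cR;b)-\Delta_Af(\cR;a)\le\omega_A(\cB).
\end{equation}
The first two inequalities are (F1). The last holds because the preceding expression is nonnegative and additive in the sides of $\cR$. Thus $\omega(\cR)\le\omega(\cB)$, and every difference of order $k$ inside $\cB$ lies in $[0,\omega(\cB)]$. Now apply (F3).

(2) Write $[a,u]=\prod_i[a_i,u_i]$. By inclusion--exclusion, $f(u)=\sum_{S\subseteq[d]}\Delta_Sf([a,u];a)$, and the term indexed by $S$ depends only on $u_S$. Let $f_\cB$ be the sum of the terms with $|S|\ge k$. By \eqref{eq:local} and (F3), $f_\cB\le3^d\omega(\cB)$. Its differences of order $k$ equal those of $f$, so they are nonnegative.

Let $0\le j<k$, and suppose that the differences of $f_\cB$ of order $j+1$ are nonnegative. For $|A|=j$, the difference $\Delta_Af_\cB(\cR;v)$ is then nondecreasing in $v$. It vanishes at $v=a$, because $f_\cB(u)=0$ whenever $u$ differs from $a$ in fewer than $k$ coordinates. So it is nonnegative. Downward induction on $j$ finishes the proof.
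\end{proof}

Assume now that $r\ge1$. For a dyadic cube $\cB\subseteq[0,1]^d$ of side $l(\cB)$, put
\[
\mu(\cB):=l(\cB)^r\omega(\cB).
\]
By Lemma~\ref{lem:local},
\begin{equation}\label{eq:parent}
\mu(\text{parent of }\cB)\ge2\mu(\cB).
\end{equation}
Hence the cubes with $\mu>\tau$ form a subtree, possibly empty, of the tree of dyadic cubes. Its size is bounded as follows.

\begin{proposition}\label{prop:weak}
Let $2\le k<d$, $f\in\cF_{d,k}$ and $\tau>0$. The number of dyadic cubes $\cB$, of all sizes together, with $\mu(\cB)>\tau$ is at most $C/\tau$.
\end{proposition}

\begin{proof}
Fix $A$ with $|A|=k-1$. It suffices to show that there are $O(1/t)$ cubes with $\omega_A(\cB)>2t\,l(\cB)^{-r}$. Extend $f$ to $\RR^d$ by replacing each coordinate with the nearest point of $[0,1]$. This preserves (F1) and (F2).

Choose $i_0\notin A$, and let $E$ consist of the $r$ indices outside $A\cup\{i_0\}$. For $w\in[-1,1]^E$ and $y\in\RR$, let $\gamma_w(y)$ have coordinate $y$ at $i_0$ and coordinate $y+w_i$ at $i\in E$. For a $k$-dimensional dyadic cube $K=K_A\times[y,y']\subseteq[0,1]^A\times[-1,1]$, put
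\[
\nu_w(K):=\Delta_Af(K_A;\gamma_w(y'))-\Delta_Af(K_A;\gamma_w(y)).
\]
By (F1) and (F2), $\nu_w$ is nonnegative and additive, with total mass at most $1$. Call $K$ \emph{heavy} if $\nu_w(K)>t\,l(K)^{-r}$.

\smallskip\noindent\textbf{Claim.} For each $w$ we have $\sum_{K\text{ heavy}}l(K)^{-r}\le2/t$.

\smallskip\noindent\textit{Proof of the Claim.} There are finitely many heavy cubes, and each contains a minimal one. The cubes containing a given $K$ contribute at most $2l(K)^{-r}$. The minimal heavy cubes do not overlap, so the sum of $l(K)^{-r}$ over them is at most $1/t$.\hfill$\blacksquare$

\smallskip
For a dyadic cube $\cB$ with corners $a,b$ and side $l$, let
\[
W(\cB):=\{w:\ 0\le w_i-(a_i-a_{i_0})<l\text{ for all }i\in E\}\subseteq[-1,1]^E .
\]
This set has measure $l^r$. For $w\in W(\cB)$ we have $\gamma_w(a_{i_0}-l)\le a$ and $\gamma_w(a_{i_0}+l)\ge b$ in the coordinates outside $A$. Therefore
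\[
\omega_A(\cB)\le\nu_w(K)+\nu_w(K^-),
\]
where $K$ is the projection of $\cB$ to the coordinates $A\cup\{i_0\}$, and $K^-$ is its shift by $-l$ in direction $i_0$. If $\omega_A(\cB)>2t\,l^{-r}$, one of these two cubes is heavy. Given $w$, each of $K$ and $K^-$ determines $\cB$. So the number of cubes in question is
\[
\sum_\cB l(\cB)^{-r}|W(\cB)|\le\int_{[-1,1]^E}2\sum_{K\text{ heavy}}l(K)^{-r}\,dw\le\frac{2^{r+2}}t.\qedhere
\]
\end{proof}

A subtree with $m$ cubes is described by $2^dm+1$ bits: say whether it is empty, and list which children of each of its cubes belong to it. We use this in both upper bounds. The first is proved by induction on $d$, starting from a weak form of the known estimate for distribution functions \cite{Gao}.

\begin{lemma}\label{lem:base}
For $1\le p<\infty$ and $0<\eps\le1$ we have $\Hb(\eps,\cF_{k,k},L^p)\lesssim\eps^{-1}\log^{2k+1}(2/\eps)$.
\end{lemma}

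\begin{proof}
Take a uniform grid in $[0,1]^k$ with $2^J\asymp\eps^{-p}$ points on each axis, including both endpoints. On this grid, $f\in\cF_{k,k}$ is the distribution function of a measure of mass at most $1$. Each lower orthant of the grid is a disjoint union of at most $D=(J+1)^k$ dyadic blocks of grid points, and each point lies in $D$ blocks.

Round the mass of every block down to a multiple of $\eps/D$. The multiples form a nonnegative integer vector with sum at most $D^2/\eps$ and length at most $2^{k(J+1)}$. There are $\exp(O(JD^2/\eps))$ such vectors, and each determines $f$ on the grid to within $\eps$. By monotonicity it determines a bracket whose width on a cell is at most $2\eps$ plus the oscillation of $f$ on that cell. This oscillation is at most $1$ and has mean $O(2^{-J})$, so the bracket has size $O(\eps)$.
\end{proof}

\begin{proposition}\label{prop:critical}
Let $2\le k<d$. Then $\Hb(\eps,\cF_{d,k},L^{p_*})\lesssim\eps^{-d/k}$ for $0<\eps\le1$.
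\end{proposition}

\begin{proof}
We use induction on $d$. Write $p=p_*=d/r$ and $\beta=(d-\frac12)/k$. We have
\begin{equation}\label{eq:ind}
\Hb(\eta,\cF_{d-1,k},L^p)\lesssim\eta^{-\beta},\qquad0<\eta\le1 .
\end{equation}
For $d-1=k$ this follows from Lemma~\ref{lem:base}. Otherwise it follows from the induction hypothesis, since the critical value in dimension $d-1$ exceeds $p$. Fix $\gamma$ with $k/d<\gamma<1/\beta$. Since $1-1/p=k/d$, we have
\begin{equation}\label{eq:gamma}
(1-\gamma)p<1,\qquad\gamma\beta<1 .
\end{equation}

Let $f\in\cF_{d,k}$ and $0<\tau\le1$. We describe, with $O(1/\tau)$ bits, a bracket of size $O(\tau^{k/d})$ that contains $f$. On the null set $[0,1]^d\setminus[0,1)^d$ we use the bounds $0$ and $1$. Indicators of cubes below refer to half-open cubes.

Let $T$ be the tree of cubes with $\mu>\tau$, and let $\partial T$ be the set of maximal dyadic cubes not in $T$. For a cube $\cB$ with lower corner $a$, put
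\[
h_\cB(u):=V_f([a,u])\,1_\cB(u),\qquad g_\cB:=h_\cB-\sum_{\cB'\text{ child of }\cB}h_{\cB'} .
\]
Telescoping over $T$ gives
\begin{equation}\label{eq:tele}
f=(f-h_{[0,1]^d})+\sum_{\cB\in\partial T}h_\cB+\sum_{\cB\in T}g_\cB .
\end{equation}
We record $T$, which takes $O(1/\tau)$ bits by Proposition~\ref{prop:weak}, and bracket the three parts in turn.

The first part is a signed sum of $2^d-1$ functions obtained from $f$ by setting at least one variable to $0$. By \eqref{eq:ind}, a bracket of size $O(\tau^{k/d})$ for it takes $O(\tau^{-\beta k/d})=O(1/\tau)$ bits.

For $\cB\in\partial T$, Lemma~\ref{lem:local} gives $|h_\cB|\le2^r\tau\,l(\cB)^{-r}1_\cB$. Since $rp=d$, this bound has $L^p$ norm $2^r\tau$. The cubes of $\partial T$ are disjoint and their number is $O(1/\tau)$. So $T$ itself determines a bracket of size $O(\tau^{1-1/p})$ for the second part.

For the third part, split $T$ into the sets
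\[
T_s:=\{\cB:2^s\tau<\mu(\cB)\le2^{s+1}\tau\},\qquad s=0,1,\dots
\]
Then $|T_s|\lesssim2^{-s}/\tau$ by Proposition~\ref{prop:weak}, and the cubes in $T_s$ are disjoint by \eqref{eq:parent}. Let $\cB\in T_s$. The functions $f$ and $f_\cB$ give the same volume to boxes inside $\cB$. Hence, on a child of $\cB$ with lower corner $a'$,
\[
g_\cB(u)=\sum_{\emptyset\ne S\subseteq[d]}(-1)^{|S|}\big(f_\cB(a_S,u_{[d]\setminus S})-f_\cB(a'_S,u_{[d]\setminus S})\big).
\]
The term $S=\emptyset$ has cancelled, so each function on the right omits a variable. By Lemma~\ref{lem:local}(2), after rescaling $\cB$ to the unit cube, each is $3^d2^{s+1}\tau\,l(\cB)^{-r}$ times a member of $\cF_{d-1,k}$. Apply \eqref{eq:ind} with $\eta=2^{-\gamma s}$. We obtain a bracket for $g_\cB$, supported in $\cB$, of size
\[
O\big(2^s\tau\,l(\cB)^{-r}\cdot2^{-\gamma s}\cdot l(\cB)^{d/p}\big)=O(2^{(1-\gamma)s}\tau).
\]
Recording $s$ and this bracket takes $O(s+1+2^{\gamma\beta s})$ bits. By \eqref{eq:gamma}, the total number of bits and the total size are bounded, up to constants, by
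\[
\sum_s\frac{2^{-s}}\tau\,(s+1+2^{\gamma\beta s})\lesssim\frac1\tau
\qquad\text{and}\qquad
\sum_s\Big(\frac{2^{-s}}\tau\Big)^{1/p}2^{(1-\gamma)s}\tau\lesssim\tau^{1-1/p},
\]
respectively. Adding the three brackets in \eqref{eq:tele} completes the proof.
\end{proof}

For the uniform norm we also need to control boxes that are far from being cubes.

\begin{lemma}\label{lem:grid}
Let $2\le k\le d$, let $f\in\cF_{d,k}$ be grounded with $f(\one)=M$, and let $t>0$. For the cells $\cR$ of any rectangular grid on $[0,1]^d$,
\[
\sum_{\cR:\,|V_f(\cR)|\ge t}\frac{|V_f(\cR)|}t\lesssim\Big(\frac Mt\Big)^{(d-1)/(k-1)} .
\]
\end{lemma}

\begin{proof}
We may assume $M=1$, and we use induction on $k$. A \emph{slab} consists of the cells with a given side $[a_i,b_i]$. The corresponding increment of $f$ in the $i$th variable is a grounded member of $\cF_{d-1,k-1}$. It gives the same volumes as $f$ to the cells of the slab. Its value at $\one$ is the \emph{mass} of the slab, and the masses in each direction sum to $1$. Call a slab \emph{light} if its mass is at most $\theta$, where $\theta:=2^{-d}t^{1/(k-1)}$.

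In each direction at most $1/\theta$ slabs are not light. By \eqref{eq:column}, the cells that lie in no light slab contribute at most $2^r\theta^{-r}/t\lesssim t^{-(d-1)/(k-1)}$.

If $k=2$, a cell in a light slab has $|V_f(\cR)|\le2^{d-1}\theta<t$, so it contributes nothing. If $k\ge3$, put $q=(d-2)/(k-2)\ge1$. By the induction hypothesis, the light slabs, with masses $M_j$, contribute at most a constant times
\[
\sum_j(M_j/t)^q\le d\,\theta^{q-1}t^{-q}\lesssim t^{-(1+(k-2)q)/(k-1)}=t^{-(d-1)/(k-1)}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:uniform}
Let $2\le k<d$. Then $H(\eps,\cQ_{d,k},L^\infty)\lesssim\eps^{-(d-1)/(k-1)}$ for $0<\eps\le1$.
\end{proposition}

\begin{proof}
It suffices to treat $\eps=2^{-J}$, where $J=(k-1)j_0$ and $j_0$ is a positive integer. Put $m=2^{(d-1)j_0}$. A dyadic box has \emph{level} $\ell\in\{1,\dots,J\}^d$ if its sides have lengths $2^{-\ell_i}$. For each level put
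\[
s_+=\max_i(\ell_i-j_0)_+,\quad s_-=\max_i(j_0-\ell_i)_+,\quad s=\max\{s_+,s_-\},\quad t_\ell=\eps2^{-\delta s}.
\]
Here $\delta\in(0,\frac14]$ is a constant to be fixed below. For $Q\in\cQ_{d,k}$ and a box $\cR$ of level $\ell$, let $z_\cR$ be $V_Q(\cR)/t_\ell$ rounded towards zero to an integer.

If $u\in[0,1)^d\cap2^{-J}\ZZ^d$, then $Q(u)$ is a sum of volumes of dyadic boxes, at most one of each level. Also $\sum_\ell t_\ell\lesssim\eps$. By the Lipschitz condition, two quasi-copulas with the same integers $z_\cR$ are therefore at uniform distance $O(\eps)$. It remains to show that there are $e^{O(m)}$ possible arrays $(z_\cR)$.

\smallskip\noindent\textbf{Claim 1.} If $\delta$ is small enough, then at each level $\sum_\cR|z_\cR|\lesssim m2^{-\delta s}$.

\smallskip\noindent\textit{Proof of Claim 1.} Suppose first that $s_-\ge2rs_+$, so that $s=s_-$. Choose $A$ with $|A|=k$ that omits an index where $\ell_i$ is smallest. Then
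\[
\sum_{i\notin A}\ell_i\le rj_0-s_-+(r-1)s_+\le rj_0-s/2 .
\]
By \eqref{eq:column}, $\sum|z_\cR|\lesssim2^{rj_0-s/2}/t_\ell=m2^{(\delta-1/2)s}\le m2^{-\delta s}$.

Otherwise $s_+\ge1$ and $s_+\ge s/(2r)$. In particular $J>j_0$, so $k\ge3$. In the finest direction there are $2^{j_0+s_+}$ slabs, each of mass $2^{-j_0-s_+}$. Apply Lemma~\ref{lem:grid} to each slab, with $q=(d-2)/(k-2)>1$. This gives
\[
\sum|z_\cR|\lesssim2^{(j_0+s_+)(1-q)}t_\ell^{-q}=m2^{-(q-1)s_++q\delta s}.
\]
It suffices to require $(q+1)\delta\le(q-1)/(2r)$.\hfill$\blacksquare$

\smallskip
Let $T$ consist of $[0,1]^d$ and the dyadic cubes with $\mu>2^{-d}/m$. By Proposition~\ref{prop:weak}, $|T|\lesssim m$, so there are $e^{O(m)}$ possibilities for $T$.

\smallskip\noindent\textbf{Claim 2.} At each level, the boxes with $z_\cR\ne0$ belong to a set of $O(m2^{2ds})$ boxes that is determined by $T$.

\smallskip\noindent\textit{Proof of Claim 2.} Let $j=\max\{j_0-s,0\}$. A box $\cR$ of the given level lies in a dyadic cube $\cB$ of side $2^{-j}$, and $\cB$ contains at most $2^{2ds}$ such boxes. If $j=0$, then $\cB\in T$. If $j>0$ and $z_\cR\ne0$, then Lemma~\ref{lem:local} gives
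\[
\mu(\cB)\ge2^{-rj}2^{-r}t_\ell=2^{-r}2^{(r-\delta)s}/m>2^{-d}/m .
\]
So again $\cB\in T$.\hfill$\blacksquare$

\smallskip
For $0<y\le\frac12$, the number of $z\in\ZZ^D$ with $\sum_i|z_i|\le M$ is at most
\[
y^{-M}\Big(\frac{1+y}{1-y}\Big)^D\le\exp\big(M\log(1/y)+4Dy\big).
\]
Take $y=2^{-(2d+1)s-1}$. By the two claims, once $T$ is given, the logarithm of the number of possibilities at one level is $O(m(s+1)2^{-\delta s})$. At most $(2s+1)^d$ levels share a value of $s$, so the sum over all levels is $O(m)$.
\end{proof}

We pass from $\cQ_{d,k}$ to $\cF_{d,k}$ by a version of Sklar's theorem, proved in the usual way.

\begin{lemma}\label{lem:sklar}
Let $k\ge2$ and $f\in\cF_{d,k}$. Put $F_i(t)=f(1,\dots,1,t,1,\dots,1)$, with $t$ in position $i$. There is $Q\in\cQ_{d,k}$ such that $f(u)=Q(F_1(u_1),\dots,F_d(u_d))$ for all $u$.
\end{lemma}

\begin{proof}
Since $\cQ_{d,k}$ is compact in the uniform norm, it suffices to obtain the identity on a finite grid $\{t_1<\dots<t_L=1\}^d$. Put $t_{L+1}=1$ and define $g$ on $\{0,\dots,L+1\}^d$ as follows. Let $g(x)=0$ if some $x_i=0$, let $g(L+1,\dots,L+1)=1$, and let $g(x)=f(t_{x_1},\dots,t_{x_d})$ otherwise.

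All differences of $g$ of order at most $k$ are nonnegative. Its margins $G_i$ increase from $0$ to $1$, and $G_i(j)=F_i(t_j)$ for $1\le j\le L$. As in (F1), $|g(x)-g(y)|\le\sum_i|G_i(x_i)-G_i(y_i)|$. So $Q(G_1(x_1),\dots,G_d(x_d)):=g(x)$ is well defined on a grid. Extend $Q$ multilinearly to each cell. The extension satisfies the boundary condition, and each of its differences is a nonnegative combination of differences of the same order on the grid. Thus $Q\in\cQ_{d,k}$.
\end{proof}

Finally we construct the extremal families. The second is a perturbation of a function of $\sum_iu_i$ whose $k$th derivative is concentrated near one point. It is a continuous relative of the extremal solutions in \cite{OVZ}, which have a single nonzero $k$th difference.

Fix a smooth $\psi\ge0$ with compact support in $(0,1)^d$ and $\psi(\frac12\one)=1$. Let $h=1/L$, where $L$ is a large even integer. For $z\in\{0,\dots,L-1\}^d$ put $\psi_z(u)=\psi(u/h-z)$. These functions have disjoint supports.

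\begin{proposition}\label{prop:families}
Let $2\le k<d$. For $\iota=0,1$ there are a function $Q_\iota$, a set $Z_\iota\subseteq\{0,\dots,L-1\}^d$ with $|Z_\iota|\asymp h^{-(d-\iota)}$, and a constant $c>0$ independent of $h$, such that
\[
Q_\iota+c\,h^{k-\iota}\sum_{z\in Z_\iota}\theta_z\psi_z\in\cQ_{d,k}\qquad\text{for all }\theta\in\{0,1\}^{Z_\iota}.
\]
\end{proposition}

\begin{proof}
The perturbation vanishes on the boundary of $[0,1]^d$. Its derivatives of order $j$ are $O(c\,h^{k-\iota-j})$.

For $\iota=0$ take $Q_0(u)=\prod_iu_i$ and $Z_0=\{L/2,\dots,L-1\}^d$. On $[\frac12,1]^d$ all derivatives of $Q_0$ with respect to distinct variables are at least $2^{-d}$. So any small $c$ will do.

For $\iota=1$ put $b=d-\frac12$ and $Z_1=\{z:h\sum_iz_i=b\}$, which has $\asymp L^{d-1}$ elements. Let $\chi:\RR\to[0,1]$ be smooth, supported in $[-2,d+2]$ and equal to $1$ on $[-1,d+1]$. Let $G$ vanish on $(-\infty,b-2h]$ and satisfy
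\[
G^{(k)}(t)=\frac1{(d+4)h}\,\chi\Big(\frac{t-b}h\Big).
\]
Then $G^{(j)}\ge0$ for $j\le k$, and $G^{(k-1)}\le1$. Moreover $G=0$ on $(-\infty,d-1]$, and so $G'\le1$ on $(-\infty,d]$. Hence $\rho(t):=t-G(t+d-1)$ is nondecreasing on $[0,1]$, with $\rho(0)=0$. Put
\[
Q_1(u):=G\Big(\sum_iu_i\Big)+\rho\big(\min_iu_i\big).
\]
This function satisfies the boundary condition, and its second term is the distribution function of a measure. On the support of $\psi_z$, $z\in Z_1$, we have $\sum_iu_i\in[b,b+dh]$. On this interval $G^{(j)}\gtrsim h^{k-1-j}$ for all $j\le k$. So for small $c$ the first term remains $j$-increasing, for all $j\le k$, after the perturbation is added.
\end{proof}

\section{Proofs of Theorems \ref{thm:entropy}--\ref{thm:lse}}\label{sec:proofs}

\begin{proof}[Proof of Theorems \ref{thm:entropy} and \ref{thm:free}]
\emph{Lower bounds.} By the Varshamov--Gilbert lemma \cite[Lemma 2.9]{Tsy}, there are $2^{|Z_\iota|/8}$ vectors $\theta$ with pairwise Hamming distances at least $|Z_\iota|/8$. The corresponding quasi-copulas from Proposition~\ref{prop:families} are at $L^p$ distance $\gtrsim h^{k-\iota+\iota/p}$ from each other. The cases $\iota=0$ and $\iota=1$ give the two terms of $\alpha(p)$. If $P$ is uniform on the centres of the cubes indexed by $Z_1$, the distances in $L^p(P)$ are $\gtrsim h^{k-1}$. This gives the lower bound in Theorem~\ref{thm:free}.

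\emph{Upper bounds.} The cases $p\le p_*$ and $p=\infty$ of Theorem~\ref{thm:entropy} follow from Propositions~\ref{prop:critical} and~\ref{prop:uniform}.

Now let $p<\infty$ and $m\ge1$, and put $\eta=m^{-(k-1)/(d-1)}$. For every probability measure on $[0,1]$, the nondecreasing $[0,1]$-valued functions are covered by $e^{O(m)}$ brackets of $L^p$ size $1/m$ \cite[Theorem 2.7.5]{vdVW}. Write $f\in\cF_{d,k}$ as in Lemma~\ref{lem:sklar}. Choose such brackets $[F_i^-,F_i^+]$, with values in $[0,1]$, for the $F_i$ with respect to the margins of $P$. Choose also $\widetilde Q$ within distance $\eta$ of $Q$, from a uniform $\eta$-net in $\cQ_{d,k}$ with $e^{O(m)}$ elements. Then
\[
\widetilde Q(F_1^-,\dots,F_d^-)-\eta\le f\le\widetilde Q(F_1^+,\dots,F_d^+)+\eta .
\]
So $\cF_{d,k}$ is covered by $e^{O(m)}$ brackets, each of width at most $2\eta+w_1$ for some $w_1\ge0$ with $\|w_1\|_{L^p(P)}\le d/m$. Since $1/m\le\eta$, this proves Theorem~\ref{thm:free}.

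It remains to treat $p_*<p<\infty$ and Lebesgue measure. Proposition~\ref{prop:critical} gives another cover by $e^{O(m)}$ brackets, with widths $w_2$ satisfying $\|w_2\|_{p_*}\le m^{-k/d}$. The pairwise intersections of brackets from the two covers have width at most $\min\{2\eta,w_2\}+w_1$. Furthermore,
\[
\|\min\{2\eta,w_2\}\|_p\le(2\eta)^{1-p_*/p}\|w_2\|_{p_*}^{p_*/p}\lesssim m^{-(k-1+1/p)/(d-1)},
\]
because $\frac kd-\frac{k-1}{d-1}=\frac1{p_*(d-1)}$. The exponent is $1/\alpha(p)<1$, so $w_1$ is negligible. This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
The restriction of $f\in\cF_{d,k}$ to $\Gamma$ extends to a step function in $\cF_{d,k}$, and this extension turns $\|\cdot\|_n$ into the $L^2$ norm. So the entropy of $\cF_{d,k}$ for $\|\cdot\|_n$ is $O(\eps^{-\alpha})$ with $\alpha=\alpha(2)$. For an arbitrary design the same holds with $\alpha=(d-1)/(k-1)$, by Theorem~\ref{thm:free}.

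Let $\hat g$ be the least squares estimator over a minimal $\eps$-net, and let $g$ be a point of the net within $\eps$ of $f$. Then
\[
\|\hat g-f\|_n^2\le\eps^2+2\langle\xi,\hat g-g\rangle_n\le\eps^2+2n^{-1/2}X\|\hat g-g\|_n,
\]
where $X$ is the largest modulus of $e^{O(\eps^{-\alpha})}$ standard normal variables. Hence the risk is $O(\eps^2+\eps^{-\alpha}/n)$. The choice $\eps=n^{-1/(2+\alpha)}$ gives all the upper bounds.

For the lower bounds we use Assouad's lemma \cite[Section 2.7]{Tsy}, in the following form. Suppose that $\cG$ contains all functions $g+\sum_{z\in Z}\theta_z\varphi_z$ with $\theta\in\{0,1\}^Z$, where the $\varphi_z$ have disjoint supports and $n\|\varphi_z\|_n^2\asymp1$. Then $R_n(\cG)\gtrsim|Z|/n$.

On the lattice, apply this to Proposition~\ref{prop:families} with $h\asymp n^{-1/(2k-2\iota+d)}$. Since $k\ge2$, we have $Nh\to\infty$, so $n\|h^{k-\iota}\psi_z\|_n^2\asymp nh^{2k-2\iota+d}\asymp1$. Therefore $R_n(\cG)\gtrsim h^{2k-\iota}$, which gives the two lattice rates. For the last assertion take $\iota=1$ and $h\asymp n^{-1/(2k+d-3)}$, and distribute the design points as evenly as possible among the centres of the cubes indexed by $Z_1$. Then $R_n(\cG)\gtrsim h^{2k-2}$.
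\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lse}]
If $d<2k$, the entropy for $\|\cdot\|_n$ is $O(\eps^{-\alpha})$ with $\alpha=d/k<2$. Under this condition least squares has risk $O(n^{-2/(2+\alpha)})$ \cite[Theorem 9.1]{vdG}, which is the minimax rate. Assume from now on that $d\ge2k$.

We use the tensor Haar basis on $\Gamma$. In one variable, level $0$ consists of the constant $1$. A function of level $j\in\{1,\dots,J\}$ equals $-1$ and $1$ on the two halves of a dyadic interval of length $2^{1-j}$, and vanishes elsewhere. A product $\varphi$ of level $\ell\in\{0,\dots,J\}^d$ satisfies $\|\varphi\|_n^2\ge2^{-|\ell|}$, where $|\ell|=\sum_i\ell_i$. Put
\[
e(\ell):=dJ-|\ell|,\qquad a_\ell(f):=\sum_{\varphi\text{ of level }\ell}|\langle f,\varphi\rangle_n|,\qquad X:=\max_\varphi\frac{\sqrt n\,|\langle\xi,\varphi\rangle_n|}{\|\varphi\|_n}.
\]
Here $X$ is the largest modulus of $n$ standard normal variables. By orthogonality,
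\begin{equation}\label{eq:haar}
|\langle\xi,f\rangle_n|\le X\sum_\ell2^{-e(\ell)/2}a_\ell(f).
\end{equation}
Let $\TV(f)$ be the sum of $|V_f(\cR)|$ over the cells $\cR$ of the grid $\Gamma$.

\smallskip\noindent\textbf{Claim 1.} For $f\in\cF_{d,k}$ we have $a_\ell(f)\lesssim N^{-k}2^{ke(\ell)/d}$. If $e(\ell)<J$, then also $a_\ell(f)\le2^{e(\ell)}\TV(f)/n$.

\smallskip\noindent\textit{Proof of Claim 1.} Let $S=\{i:\ell_i\ge1\}$ and $\cR_x=\prod_i[x_i,x_i+2^{-\ell_i}]$. Then $a_\ell(f)\le n^{-1}\sum_x|\Delta_Sf(\cR_x;x)|$, where the sum is over those $x\in\Gamma$ for which the difference involves only points of $\Gamma$.

Let $A$ consist of $\min\{k,|S|\}$ indices of $S$ with the largest $\ell_i$, so that $\sum_{i\in A}\ell_i\ge k|\ell|/d$. Group the points $x$ by their coordinates outside $A$ and by the residues of $x_i$ modulo $2^{-\ell_i}$ for $i\in A$. There are $n\prod_{i\in A}2^{-\ell_i}$ groups, and each contributes at most $2^d$ to the sum, by (F2) and (F3). This gives the first bound.

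If $e(\ell)<J$, then $S=[d]$. Each $\cR_x$ is a union of cells, and each cell lies in at most $2^{e(\ell)}$ of the $\cR_x$. This gives the second bound.\hfill$\blacksquare$

\smallskip
By \eqref{eq:haar} and Claim 1, $\sup_{f\in\cF_{d,k}}|\langle\xi,f\rangle_n|\lesssim XJ^dN^{-k}$. Together with $\|\hat f-f\|_n^2\le2\langle\xi,\hat f-f\rangle_n$, this proves the upper bound. For $d=2k$ the lower bound is contained in Theorem~\ref{thm:minimax}.

Let $d>2k$ and put $\delta=\frac12(\frac12-\frac kd)$. At most $(e+1)^d$ levels have $e(\ell)=e$. So \eqref{eq:haar} and Claim 1 give, for $0\le e_0<J$ and $f\in\cF_{d,k}$,
\begin{equation}\label{eq:width}
|\langle\xi,f\rangle_n|\lesssim X\big(2^{-\delta e_0}N^{-k}+2^{e_0}\TV(f)/n\big).
\end{equation}
We construct a function $f_0$ near which $\TV$ is small, although $f_0$ is not far from functions that correlate well with the noise.

Put $h=N^{-1/2}/\log n$, $c_0=(d+1)^{-k}$ and $f_1(u)=c_0(1+\sum_iu_i)^k/k!$. The derivatives of $f_1$ of order $k$ equal $c_0$, and those of lower order are at least $c_0/k!$. Since $d\ge k+2$, we can choose $A_0\subseteq\{5,\dots,d\}$ with $k-2$ elements. Let $A_1,A_2,A_3,A_4$ be the unions of $A_0$ with $\{1,2\}$, $\{3,4\}$, $\{1,3\}$, $\{2,4\}$, respectively. Put
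\[
\sigma_j(u)=\frac1h\sum_{i\in A_j}u_i\quad(j=1,2,3),\qquad\sigma_4(u)=\frac1h\sum_{i\in A_4}u_i-\frac12 .
\]
Then $\sigma_1+\sigma_2-\sigma_3-\sigma_4=\frac12$. So at every point, some $\sigma_j$ is at distance at least $\frac18$ from $\ZZ$.

Let $\phi$ be a smooth $1$-periodic function such that $1+\phi^{(k)}$ is nonnegative and vanishes at distance at least $\frac1{20}$ from $\ZZ$. Define
\[
f_0:=f_1+c_0h^k\sum_{j=1}^4\phi(\sigma_j).
\]
The mixed derivative of $f_0$ in the variables $A_j$ is $c_0(1+\phi^{(k)}(\sigma_j))$. In any other $k$ distinct variables it is $c_0$. The derivatives of lower order differ from those of $f_1$ by $O(h)$. Thus $f_0\in\cF_{d,k}$ for large $n$.

\smallskip\noindent\textbf{Claim 2.} For large $n$ and every $f\in\cF_{d,k}$, we have $\TV(f)/n\lesssim N^{-k}(h+h^{-k}\|f-f_0\|_n)$.

\smallskip\noindent\textit{Proof of Claim 2.} First consider the cells within distance $2h$ of a facet $\{u_i=0\}$ or $\{u_i=1\}$. By \eqref{eq:column} with $i\notin A$, they contribute $O(hN^r)=O(hnN^{-k})$ to $\TV(f)$.

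Let $\chi:\RR\to[0,1]$ be smooth and $1$-periodic, equal to $0$ within $\frac1{15}$ of $\ZZ$ and to $1$ at distance at least $\frac1{10}$ from $\ZZ$. Let $\zeta:\RR\to[0,1]$ be smooth, equal to $1$ on $[2h,1-2h]$ and to $0$ outside $[h,1-h]$, with $|\zeta'|\lesssim1/h$. Put $\chi_j(u)=\chi(\sigma_j(u))\prod_i\zeta(u_i)$. Let $D_j$ be the forward difference with step $1/N$ in all the variables of $A_j$. Then $D_jf\ge0$ and $|D_j\chi_j|\lesssim(Nh)^{-k}$.

Since $Nh\to\infty$, for large $n$ we have $\chi_jD_jf_0=0$, and for each remaining cell some $\chi_j$ equals $1$ at all its vertices. By (F3) and summation by parts, the remaining cells contribute at most a constant times
\[
\sum_{j=1}^4\sum_{x\in\Gamma}\chi_j(x)D_jf(x)=\sum_{j=1}^4\sum_{x\in\Gamma}\chi_j(x)D_j(f-f_0)(x)\lesssim(Nh)^{-k}\,n\|f-f_0\|_n .
\]
This proves the claim.\hfill$\blacksquare$

\smallskip
Let the true function be $f_0$. Then $\hat f$ maximizes
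\[
\Phi(f):=2\langle\xi,f-f_0\rangle_n-\|f-f_0\|_n^2
\]
over $\cF_{d,k}$. Choose an integer $e_0$ with $2^{\delta e_0}\asymp\log n$, and put $t=h^k2^{-e_0}/\log n$. With probability tending to $1$ we have $X\le2\sqrt{\log n}$. On this event, \eqref{eq:width} and Claim 2, applied to $f$ and to $f_0$, give
\begin{equation}\label{eq:near}
\sup\{\Phi(f):f\in\cF_{d,k},\ \|f-f_0\|_n\le t\}\lesssim N^{-k}(\log n)^{-1/2}.
\end{equation}

On the other hand, put $c_1=c_0/(2^kk!)$ and define $f_2=f_1+c_1N^{-k}\operatorname{sign}(\xi)$ on $\Gamma$. Its values lie in $[0,1]$ and its differences of order at most $k$ are nonnegative. So it extends to a step function in $\cF_{d,k}$. We have
\[
\Phi(f_2)=2c_1N^{-k}\cdot\frac1n\sum_j|\xi_j|+2\langle\xi,f_1-f_0\rangle_n-\|f_2-f_0\|_n^2 .
\]
The last term is $O(h^{2k}+N^{-2k})=o(N^{-k})$. The middle term is centred with variance $O(1/n)$, and $n^{-1/2}=o(N^{-k})$ because $d>2k$. Hence $\Phi(f_2)\ge c_1N^{-k}$ with probability tending to $1$.

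Comparing this with \eqref{eq:near}, we find that $\|\hat f-f_0\|_n>t$ with probability tending to $1$. Since $t^2\ge n^{-k/d}(\log n)^{-C}$ for a constant $C$, the lower bound follows.
\end{proof}

\section{Concluding remarks and future research}\label{sec:concluding}

We have determined, up to constant factors, the entropy of every class strictly between quasi-copulas and copulas in the chain of \cite{AGMB}, in every $L^p$ norm. The exponent decreases strictly with $k$, and it determines the accuracy with which a member of the class can be fitted to noisy values. It thus complements the extreme volumes of \cite{OVZ} as a way of positioning the classes.

Several questions remain. Our constants depend on $d$ and $k$, and we have not tried to optimize them. It would be interesting to know whether the extreme volumes of \cite{OVZ} govern their growth. The restriction $k<d$ is essential to the method, since the geometric decay across scales comes from the $d-k$ remaining variables. For distribution functions, logarithmic factors do occur \cite{BGL}.

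The lower bound in Theorem~\ref{thm:lse} concerns least squares over $\cF_{d,k}$, and we have not proved it for least squares over $\cQ_{d,k}$. Finally, for $d\ge2k$ the estimator that attains the rate of Theorem~\ref{thm:minimax} searches over a net. A practical estimator with the same rate would be desirable.

\end{document}
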